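# A Short Proof of the Logarithmic Approximation for Partition Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Partition-VC` problem, the edges of a graph with vertex costs are divided into $r$ classes, and we seek a cheapest vertex set that covers a prescribed number of edges in every class. Bera, Gupta, Kumar and Roy proved that it has an $O(\log r)$-approximation algorithm. We give a short elementary proof of their theorem, made of one inequality about the greedy algorithm and one local ratio step. The algorithm is deterministic and has ratio $2H_r+2$, where $H_r$ is the $r$th harmonic number. Neither the algorithm nor its analysis needs a linear program, yet the bound also holds against the knapsack cover relaxation of Bera et al. The proof extends to weighted edges and overlapping classes.

## 1 Introduction

A vertex set *covers* an edge if it contains an end of that edge. `Vertex Cover` asks for a cheapest set covering all edges, and `Partial Vertex Cover` for a cheapest set covering a given number of them. The `Partition-VC` problem imposes several such demands at once. Its input is a graph $G=(V,E)$, nonnegative vertex costs $c$, a partition of $E$ into *classes* $P_1,\dots,P_r$, and integer *demands* $k_i\le |P_i|$. A vertex set *satisfies* class $i$ if it covers at least $k_i$ edges of $P_i$, and is *feasible* if it satisfies every class. We want a feasible set of least cost.

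Bera, Gupta, Kumar and Roy [4] gave a randomized algorithm whose cost is $O(\log r)$ times the value of a strengthened LP relaxation. They also showed that this order of approximation is optimal unless P = NP. We reprove their theorem, including the comparison with the LP, with a deterministic algorithm of ratio $2H_r+2$. A variant has ratio $\ln r+\ln\ln r+O(1)$ for $r\ge3$.

**Our Techniques:** The greedy algorithm alone does not suffice, since it can lose a factor $\Omega(\log |V|)$ already for `Vertex Cover`. We show that, along with its solution $S$, it yields a vector $w\ge0$ such that $S$ is good for the *raised* costs $c+w$. This holds even if $S$ must pay the raise on every vertex of the graph. We then *lower* the costs to $c-\varepsilon w$, so that some vertex becomes free, take that vertex, and recurse. As $c$ lies between the raised and the lowered costs, one of the two solutions is good for $c$.

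The ingredients are classical. The harmonic charging is that of greedy set cover [7]. Lowering costs until a vertex is free is the local ratio method [3], and truncated degrees were used for partial covering by Bar-Yehuda [1]. Algorithms for partial covering often keep the best of several candidates [9, 12]. The vector $w$ resembles the correction for already chosen sets in the analysis of greedy multicover [13]. Our contribution is the inequality for the raised costs (Lemma 2) and its use in the recursion.

**Related Work:** The proof in [4] starts from an LP with exponentially many knapsack cover inequalities [5]. It guesses the optimum, runs the ellipsoid method with a partial separation routine, rounds at random, applies a second moment bound, and repeats the rounding. Inamdar and Varadarajan [11] extended this approach to set systems. In particular, they obtained ratio $O(f+\log r)$ for hypergraphs with edges of size at most $f$. Chekuri, Quanrud and Zhang [6] simplified and generalized that analysis using submodularity, still by randomized rounding.

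The closest work is that of Hong and Kao [10], who already removed both the randomness and the ellipsoid method. Their primal-dual algorithm has ratio $(f+1)H_r$, which is $3H_r$ for graphs.

Our proof also dispenses with the relaxation and its dual, because it separates the problem into two independent parts. The greedy part works with fixed costs and uses just one immediate inequality per class. The recursive part passes on only a smaller instance, and its analysis is the sum of two inequalities. As a result, the losses due to edge size and to the number of classes add rather than multiply. We obtain $2H_r+f$, which for graphs is below $3H_r$ when $r\ge4$.

Section 2 recalls the lower bound. Section 3 contains the algorithm, its analysis and the extensions, and uses no outside result. Section 4 closes with a question.

## 2 Hardness of the `Partition-VC` problem

For completeness we include the reduction of [4], adjusted to have unit costs. Dinur and Steurer [8] proved that, for every fixed $\delta>0$, it is NP-hard to approximate unweighted `Set Cover` on $r$ elements within $(1-\delta)\ln r$.

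**Lemma 1.** *For every fixed $\delta>0$, it is NP-hard to approximate `Partition-VC` within $(1-\delta)\ln r$.*

*Proof.* For each set $F$ of a `Set Cover` instance, create a star with one edge for each element $i\in F$, and put that edge in $P_i$. Let all costs and demands be 1. The centres corresponding to a set cover form a feasible set. Conversely, replacing each leaf of a feasible set by its centre gives a set cover that is no larger. ∎

## 3 Approximation Algorithm for the `Partition-VC` problem

We always discard classes whose demand is not positive, so $1\le k_i\le|P_i|$. For a function $h$ on $V$, write $h(A)=\sum_{v\in A}h(v)$. Let $d_i(v,A)$ be the number of edges of $P_i$ at $v$ that $A$ does not cover, and put

$$g_i(v,A)=\min\{1,\ d_i(v,A)/k_i\}.$$

Every feasible set $O$ satisfies

$$\sum_{v\in O}g_i(v,\emptyset)\ge1\qquad\text{for every class } i. \tag{1}$$

Indeed, either some term equals 1, or no term is truncated and the degrees add up to at least $k_i$.

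For an instance $\mathcal I$ and a vertex $u$, let $\mathcal I-u$ be the instance left after taking $u$. That is, we delete $u$ and its edges, and reduce each $k_i$ by $d_i(u,\emptyset)$. A set $R\subseteq V\setminus\{u\}$ is feasible for $\mathcal I-u$ exactly when $R\cup\{u\}$ is feasible for $\mathcal I$.

---

**Algorithm 1:** Solve$(\mathcal I,c)$

1. If there are no classes, return $\emptyset$.
2. Start with $S=\emptyset$ and repeat the following until $S$ is feasible. Let $U$ be the set of classes not satisfied by $S$, and let $g(v)=\sum_{i\in U}g_i(v,S)$. Among the vertices with $g(v)>0$, add to $S$ one of least *price* $\theta=c(v)/g(v)$.
3. Take an iteration of Step 2 with the largest $\theta|U|$. Let $\theta^*,U^*,S^*$ be the values in that iteration, before its vertex was added. Put
$$w(v)=\theta^*\sum_{i\in U^*}\frac{d_i(v,\emptyset)-d_i(v,S^*)}{k_i}.$$
4. If $w=0$, return $S$. Otherwise, among the vertices with $w(u)>0$, choose $u$ minimizing $\varepsilon=c(u)/w(u)$. Return the cheaper, under $c$, of
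$$S\qquad\text{and}\qquad T=\{u\}\cup\text{Solve}(\mathcal I-u,\ c-\varepsilon w).$$

---

In words, for each $i\in U^*$, every edge of $P_i$ covered by $S^*$ adds $\theta^*/k_i$ to $w$ at both of its ends. Step 2 always has a vertex to choose, because an unsatisfied class has an uncovered edge. The costs $c-\varepsilon w$ are nonnegative and vanish at $u$.

**Analysis of the Algorithm**

Let $\rho=2H_r+2$.

**Lemma 2.** *For every feasible set $O$, the set $S$ and the vector $w$ of Steps 2 and 3 satisfy*

$$c(S)+w(V)\le\rho\,\bigl(c(O)+w(O)\bigr). \tag{2}$$

*Proof.* Let $D=\theta^*|U^*|$. The following three bounds give (2).

(a) $c(S)\le2H_rD$. Since $U$ only shrinks, we can number the classes so that $U$ is always of the form $\{1,\dots,j\}$. When $v$ is added at price $\theta$, pay for it by charging $\theta\,g_i(v,S)$ to each $i\in U$. Here $\theta\le D/|U|\le D/i$. Over the iterations that charge class $i$, the numbers $g_i(v,S)$ add up to at most 2. The last is at most 1, and the earlier ones total less than 1, because their vertices together cover fewer than $k_i$ edges of $P_i$. So class $i$ pays at most $2D/i$.

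(b) $w(V)\le2D$. For each $i\in U^*$, the set $S^*$ covers fewer than $k_i$ edges of $P_i$, and each of these contributes $2\theta^*/k_i$.

(c) $c(O)+w(O)\ge D$. By the greedy choice, $c(v)\ge\theta^*\sum_{i\in U^*}g_i(v,S^*)$ for every vertex $v$. Since $\min\{1,a\}+b\ge\min\{1,a+b\}$ for $b\ge0$, adding $w(v)$ gives

$$c(v)+w(v)\ge\theta^*\sum_{i\in U^*}g_i(v,\emptyset).$$

Sum over $v\in O$ and apply (1). ∎

**Theorem 1.** *Algorithm 1 returns a feasible set of cost at most $(2H_r+2)\,c(O)$, for every feasible set $O$.*

*Proof.* We use induction on $|V|$. The claim is trivial if there are no classes, and follows from (2) if $w=0$. Otherwise both $S$ and $T$ are feasible. The instance $\mathcal I-u$ has at most $r$ classes, and $O\setminus\{u\}$ is feasible for it. As $c-\varepsilon w$ vanishes at $u$, induction gives $(c-\varepsilon w)(T)\le\rho\,(c-\varepsilon w)(O)$. Since $w(T)\le w(V)$,

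$$c(T)-\varepsilon w(V)\le\rho\,\bigl(c(O)-\varepsilon w(O)\bigr).$$

Adding $\varepsilon$ times (2) cancels $w$ and leaves

$$c(T)+\varepsilon\,c(S)\le(1+\varepsilon)\,\rho\,c(O).$$

Hence $\min\{c(S),c(T)\}\le\rho\,c(O)$. ∎

**Running Time.** There are at most $|V|$ greedy runs, each with at most $|V|$ iterations. The numbers also stay short. Let $K=\prod_ik_i$. In Step 4, $W=Kw/\theta^*$ is an integer vector with entries at most $rK$, and the new costs are $c-c(u)W/W(u)$. So each level of the recursion multiplies the common denominator of the costs by at most $rK$, and no cost increases. The algorithm therefore runs in polynomial time.

**Comparison with the LP Relaxation.** Let $k_i(A)$ be the demand of class $i$ that remains after taking $A$, which is zero if $A$ satisfies the class. The relaxation PVC-LP of [4] minimizes $\sum_vc(v)x_v$ over $x\in[0,1]^V$ subject to

$$\sum_{v\notin A}\min\{k_i(A),\,d_i(v,A)\}\,x_v\ge k_i(A)\qquad\text{for all } i \text{ and all } A\subseteq V. \tag{3}$$

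As in the fractional local ratio method (see [2]), we can carry a fractional solution through the induction in place of $O$.

**Theorem 2.** *The output of Algorithm 1 costs at most $(2H_r+2)\sum_vc(v)x_v$ for every solution $x$ of PVC-LP. In particular, the integrality gap of PVC-LP is at most $2H_r+2$.*

*Proof.* In the two proofs above, replace each sum $\sum_{v\in O}h(v)$ by $\sum_vh(v)x_v$. Only two properties of $O$ were used. The first is (1), which for $x$ is constraint (3) with $A=\emptyset$, divided by $k_i$. The second is that deleting $u$ leaves a solution of $\mathcal I-u$. This holds for $x$ because the constraint of $\mathcal I-u$ for a set $A$ is the constraint of $\mathcal I$ for $A\cup\{u\}$. ∎

### 3.1 Extensions

**Weighted edges, overlapping classes and hypergraphs:** Suppose that edges have nonnegative integer weights, given in binary, and that $k_i$ is the total weight to be covered in $P_i$. This is the `Knapsack Partition Vertex Cover` problem of [4]. All of the above, including the running time, holds with "number of edges" read as "weight of edges". We never used that the classes are disjoint. Finally, if edges may contain up to $f$ vertices, only bound (b) changes, to $w(V)\le fD$. Theorems 1 and 2 thus hold with ratio $2H_r+f$ under all three generalizations together.

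**The leading constant:** A different greedy score matches the constant in Lemma 1. This refinement is not needed for the $O(\log r)$ bound.

**Theorem 3.** *For $r\ge3$, `Partition-VC` has a deterministic polynomial time algorithm with ratio $\ln r+\ln\ln r+O(1)$.*

*Proof.* Put $\ell=\lceil\log_2 r\rceil$ and $\lambda=\ell/(\ell+1)$, and keep both fixed throughout the recursion. If $A$ covers $m<k_i$ edges of $P_i$, let $\varphi_i(A)=1-\lambda m/k_i$. If $A$ satisfies class $i$, let $\varphi_i(A)=0$. Put $\Phi=\sum_i\varphi_i$. Then $\Phi(\emptyset)\le r$, and $\Phi(A)>1/(\ell+1)$ whenever $A$ is infeasible.

In Step 2, use the score $g(v)=\Phi(S)-\Phi(S\cup\{v\})$. In Step 3, take an iteration maximizing $\theta\,\Phi(S)$, call the maximum $D$, and put

$$w(v)=\lambda\theta^*\sum_i\varphi_i(S^*)\,\frac{d_i(v,\emptyset)-d_i(v,S^*)}{k_i}.$$

The three bounds of Lemma 2 become the following.

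(a) A chosen vertex $v$ costs at most $D\,g(v)/\Phi(S)$. The fraction $g(v)/\Phi(S)$ equals 1 in the last iteration, and is at most $\ln\Phi(S)-\ln\Phi(S\cup\{v\})$ in the others. Hence $c(S)\le\bigl(1+\ln(r(\ell+1))\bigr)D$.

(b) Only classes not satisfied by $S^*$ contribute to $w$, so $w(V)\le2\lambda\theta^*\Phi(S^*)=2\lambda D$.

(c) Adding $v$ to $S^*$ lowers $\varphi_i$ by $\varphi_i(S^*)$ if $S^*\cup\{v\}$ satisfies class $i$, and by $\lambda d_i(v,S^*)/k_i$ otherwise. Both amounts are at least $\lambda\varphi_i(S^*)g_i(v,S^*)$. As before, $c(v)+w(v)\ge\lambda\theta^*\sum_i\varphi_i(S^*)g_i(v,\emptyset)$, and (1) gives $c(O)+w(O)\ge\lambda D$.

So (2) holds at every level of the recursion with

$$\rho=2+\Bigl(1+\frac1\ell\Bigr)\bigl(1+\ln r+\ln(\ell+1)\bigr)=\ln r+\ln\ln r+O(1),$$

and the proof of Theorem 1 applies unchanged. For the running time, use the integer vector $W=(\ell+1)^2K^2w/\theta^*$, whose entries are at most $r(\ell+1)^2K^2$. ∎

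## 4 Conclusion

The logarithmic approximation for `Partition-VC`, and the bound on the integrality gap of its knapsack cover relaxation, both follow from inequality (2) by a short induction. The algorithm may run the greedy procedure $|V|$ times. We leave open whether polylogarithmically many runs suffice for ratio $O(\log r)$.
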